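# Where Adaptive Validation Stops: The Selected Penalty and the False Edges of the Thresholded Graphical Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholded adaptive validation (thAV) tunes the graphical lasso by comparing estimates along the regularization path, and then deletes entries below a multiple of the selected parameter $\hat r$. Existing theory bounds $\hat r$ only from above, which leaves the false edges uncontrolled. We determine $\hat r$ for sparse, diagonally dominant Gaussian models with $d$ variables and $n=d^{\kappa+o(1)}$ samples. If $\kappa<2$ and the constant of the method exceeds an explicit bound, then
$$n\hat r^2=\log(\rho^2d^2/n)-4\log\log(d^2/n)+O(1),$$
where $\rho$ is the largest partial correlation. Consequently, the default threshold recovers the graph exactly for $\kappa\le1$, provided that the edges exceed a multiple of the noise level. More data destroy this property: as $\kappa$ approaches $2$, the $F_1$-score tends to zero. Under weak dependence we locate the transitions exactly. The proofs rest on an entrywise expansion of the graphical lasso below the noise level.

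## 1 Introduction

A Gaussian graphical model records the conditional dependencies among $d$ variables in the zero pattern of a precision matrix. The graphical lasso (Yuan and Lin, 2007) estimates this matrix, and its output depends strongly on a regularization parameter $r$. Laszkiewicz et al. (2021) choose $r$ by *adaptive validation* (AV), which Chichignoud et al. (2016) developed for the lasso from the method of Lepski (1990). AV walks down the path and stops, at $\hat r$, just before two estimates differ by more than $C$ times the sum of their parameters. The thAV estimator then deletes all entries below $\lambda C\hat r$.

Both papers prove that $\hat r$ is at most an oracle value, so the threshold is small enough to keep strong edges. Removing false edges requires a lower bound on $\hat r$, which neither provides. (Remark 4 of Chichignoud et al. asserts exact recovery, but the inequality used there only excludes false negatives.) We therefore ask: *where does AV stop, and what makes it stop?*

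The sampling noise is common to all estimates on the path and cancels to first order in their differences. We show that AV is stopped by a second-order effect. The squares of the false entries accumulate on the diagonal of the estimate and shrink all estimated partial correlations. Once each vertex has about $\sqrt n$ false edges, the shrinkage of the strongest true edge triggers the test. This mechanism gives a formula for $\hat r$ and, as far as we know, the first exact recovery guarantee for thAV.

The entrywise theory of Ravikumar et al. (2011) does not reach this regime, since it requires $r$ to dominate every entry of the noise. For the lasso, smaller penalties were treated by Sun and Zhang (2013), Bellec et al. (2018), and Bellec (2018), and we borrow the idea of splitting off the noise that exceeds $r$. The first-order part of our expansion underlies the debiased estimator of Janková and van de Geer (2015). Approximations of the graphical lasso by soft thresholding appear in Fattahi and Sojoudi (2019). Two-sided bounds for Lepski's method are known in density estimation under self-similarity (Giné and Nickl, 2010). Here a single strong edge takes the place of that condition.

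Section 2 determines $\hat r$, Section 3 treats graph recovery, and Section 4 discusses limitations. All proofs are in the supplement.

## 2 Adaptive Validation Below the Noise Level

### 2.1 Brief Review of Thresholded Adaptive Validation

We observe $n$ independent samples from $\mathcal N_d(0,\Sigma)$ and form their sample correlation matrix $S$. Centering would only replace $n$ by $n-1$, so we omit it. Since $S$ is scale invariant, we take $\Sigma_{jj}=1$. The edges are the pairs $i\ne j$ with $\Theta_{ij}\neq0$, where $\Theta:=\Sigma^{-1}$. The graphical lasso is
$$\hat\Theta_r:=\arg\min_{\Omega\succ0}\Big\{\operatorname{tr}[S\Omega]-\log\det\Omega+r\sum_{i\ne j}|\Omega_{ij}|\Big\}.$$
For $r>0$ the minimizer exists, is unique, and satisfies
$$\hat\Theta_r^{-1}=S+rZ_r,\qquad (Z_r)_{jj}=0,\qquad (Z_r)_{ij}\in\partial|(\hat\Theta_r)_{ij}|\quad(i\neq j)\tag{1}$$
(Ravikumar et al., 2011). By uniqueness and convexity, it is continuous in $r$.

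The experiments of Laszkiewicz et al. (2021) scale the estimates to unit diagonal before comparing them. We study this version and also threshold the scaled entries. Write $R(\Omega)_{ij}:=\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$, $R:=R(\Theta)$, and $\hat R_r:=R(\hat\Theta_r)$. Let $\ell$ be the $\ell_\infty$-distance on the off-diagonal entries.

**Definition 1 (AV and thAV).** Fix $C,\lambda>0$ and let $\mathcal R:=\{1/n,2/n,\dots,1\}$. A pair $r,r'$ *passes* if $\ell(\hat R_r,\hat R_{r'})\le C(r+r')$. The AV parameter $\hat r$ is the smallest $r\in\mathcal R$ such that all pairs in $\mathcal R\cap[r,1]$ pass. The thAV estimator selects the pairs $i\neq j$ with $|(\hat R_{\hat r})_{ij}|>\lambda C\hat r$.

**Assumption 2 (Model).** We have $d\to\infty$ and $n=d^{\kappa+o(1)}$ for a constant $\kappa>0$. Moreover:

1. $b:=\max_j\sum_{i\ne j}|\Theta_{ij}|/\Theta_{jj}\le b_0+o(1)$ for a constant $b_0\in[0,1)$;
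2. the maximal degree is at most $d^{o(1)}$;
3. $\rho:=\max_{i\ne j}|R_{ij}|$ satisfies $\log\rho=o(\log d)$.

No incoherence condition is imposed, and part 3 asks for only one edge that is not polynomially weak. We call the case $b_0=0$ *weak dependence*. Set
$$\tau:=\sqrt{\frac{\log d}{n}},\qquad C_0:=\Big(1+\frac{2b_0}{(1-b_0)^2}\Big)^3 .$$
For $C>C_0$, the bound $\ell(R,\hat R_r)\le Cr$ holds with high probability for all $r$ above a multiple of $\tau$ (see Lemma 8). These constants are therefore valid for the existing theory of AV.

### 2.2 The Selected Regularization Parameter

For independent variables, the largest entry of $S-\Sigma$ is about $2\tau$. Our first result describes the graphical lasso well below this level. With $\omega\sim\mathcal N(0,1)$, define
$$\beta(r):=d\;\mathbb E\big(|\omega|/\sqrt n-r\big)_+^2 .$$

**Theorem 3 (Expansion Below the Noise Level).** *Suppose that Assumption 2 holds with $\kappa<2$; part 3 is not needed. There is an $\epsilon>0$, depending only on $\kappa$ and $b_0$, such that*
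$$\hat\Theta_r=\Theta-\Theta(S-\Sigma+rZ_r)\Theta+\beta(r)I+o_{\mathbb P}(\tau),$$
*uniformly over all entries and all $r$ with $\sqrt{\log(d^2/n^{1+2\epsilon})/n}\le r\le\tau\log d$.*

The second-order term is a multiple of the identity and does not depend on $\Theta$. At the lower end of the range it exceeds $\tau$ by a power of $n$. AV detects this term.

**Theorem 4 (The AV Parameter).** *Under Assumption 2, the following hold with probability tending to one.*

1. *If $\kappa<2$ and $C>C_0$, then*
$$n\hat r^2=\log\frac{\rho^2d^2}{n}-4\log\log\frac{d^2}{n}+O(1).$$
*If $b_0=0$, the last term equals $\log\frac{2}{\pi C^2}+o(1)$.*
2. *If $\kappa>2$ and $C>C_0$, then every pair passes and $\hat r=\min\mathcal R$.*
3. *If $b_0=0$ and $C<1$, then $\hat r=\big(\frac{1-C}{1+C}+o(1)\big)\rho$.*

In part 1, $\hat r/\tau\to\sqrt{2-\kappa}$ regardless of $C$ and $\Theta$. When $n\asymp d$, AV thus stops at half the noise level $2\tau$. Under weak dependence $C_0=1$, so the theorem covers everything except the boundaries $C=1$ and $\kappa=2$.

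## 3 Consequences for Graph Recovery

Let FP be the number of false edges selected by thAV, and put
$$q:=\frac{2b_0}{1-b_0},\qquad\gamma_\pm:=\tfrac12(2-\kappa)_+\,(1+\lambda C\pm q)_+^2 .$$

**Corollary 5 (Graph Recovery).** *Suppose that Assumption 2 holds, $\kappa\ne2$, and $C>C_0$. There is a constant $K$ such that, for every $\delta>0$, with probability tending to one:*

1. *every edge with $|R_{ij}|\ge K\tau$ is selected;*
2. *$\mathrm{FP}\le d^{2-\gamma_-+\delta}$, and in particular $\mathrm{FP}=0$ if $\gamma_->2$;*
3. *$\mathrm{FP}\ge d^{2-\gamma_+-\delta}$ if $\gamma_+<2$.*

**Exact recovery.** Suppose that all edges satisfy $|R_{ij}|\ge K\tau$. Since $C_0\ge1+q$, we have $\gamma_->2$ whenever $\kappa\le1$ and $\lambda\ge1$. The default threshold $C\hat r$ therefore recovers the graph exactly in the high-dimensional regime.

**Performance in $F_1$-score.** For any fixed $C>C_0$ and $\lambda$, we have $\gamma_+<1$ when $\kappa$ is close to or above $2$. There are at most $d^{1+o(1)}$ true edges, so the $F_1$-score then tends to zero. A model that thAV recovers exactly from $d$ samples is lost with $d^3$ samples.

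Under weak dependence, the two bounds on FP match. For a graph with $d^{1+o(1)}$ edges, all of strength at least $K\tau$, we obtain:

| Sample size $n=d^{\kappa+o(1)}$ | Outcome of thAV |
|---|---|
| $\kappa<2-\frac{4}{(1+\lambda C)^2}$ | exact recovery |
| $2-\frac{4}{(1+\lambda C)^2}<\kappa<2-\frac{2}{(1+\lambda C)^2}$ | $\mathrm{FP}\to\infty$, but $F_1\to1$ |
| $\kappa>2-\frac{2}{(1+\lambda C)^2}$, $\kappa\neq2$ | $F_1\to0$ |

The proof also gives a repair. For $C>C_0$ and any $\delta>0$, the threshold $C\hat r+(2+\delta)\tau$ leaves no false edge, with probability tending to one, for every $\kappa\ne2$.

**Dependence on $C$.** Constants below one, such as the default $C=0.7$, produce a different procedure.

**Corollary 6 (Small Constants).** *Suppose that Assumption 2 holds with $b_0=0$, let $C<1$, and set $c:=(1+\lambda C)(1-C)/(1+C)$. For every $\delta>0$, with probability tending to one, thAV selects all pairs with $|R_{ij}|\ge(c+\delta)\rho$ and none with $|R_{ij}|\le(c-\delta)\rho$.*

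With $C=0.7$ and $\lambda=1$, thAV asymptotically keeps the edges with more than 30% of the maximal strength, however large $\kappa$ is.

Figure 1 of Laszkiewicz et al. (2021) reports $\hat r=0.23,0.17,0.13,0.09$ for $C=0.5,0.6,0.7,0.8$. The curve $0.72\,(1-C)/(1+C)$, with one fitted factor, gives $0.24,0.18,0.13,0.08$. Their model is not weakly dependent, so this agreement is only a plausibility check.

## 4 Discussion and Conclusion

With a valid constant, AV stops when overfitting becomes visible in the strongest edge. This requires about $\sqrt n$ false edges per vertex, which is impossible when $d$ is polynomially smaller than $\sqrt n$. The method thus owes its success to high dimensionality.

Our results are asymptotic and assume diagonal dominance. They also use a fine grid. On a grid with a fixed lower end, all pairs eventually pass for $C>C_0$, and the lower end becomes the tuning parameter.

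The scaling to unit diagonal matters as well. Without it, the term $\beta(r)I$ is invisible to $\ell$, and AV passes through the whole range of Theorem 3. The same happens for the empty graph. We have not determined $\hat r$ in these two cases, nor the exact transitions for $b_0>0$.

## A Supplementary Theory

Section A.1 gives deterministic bounds along the path, and Section A.2 studies the large entries of the noise. Section A.3 proves Theorem 3, and Section A.4 derives the remaining results.

**Required definitions.** For a matrix $A$ with columns $A_j$, put $|A|_p:=\max_j\|A_j\|_p$, and let $\|A\|$ be the spectral norm. We use
$$|AQ|_p\le|A|_p|Q|_1,\qquad|QA|_2\le\|Q\|\,|A|_2,\qquad|A^\top Q|_\infty\le|A|_2|Q|_2 .$$
For symmetric $Q$, also $\|Q\|\le|Q|_1$ and $|QA|_p\le|Q|_1|A|_p$.

The map $\operatorname{soft}(y,r):=\operatorname{sign}(y)(|y|-r)_+$ acts entrywise. Recall that $x=\operatorname{soft}(y,r)$ if and only if $y\in x+r\partial|x|$.

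The letter $K$ denotes constants that may change from line to line, and $x\lesssim y$ means $x\le n^{o(1)}y$. All error terms are uniform in $r$ and in the indices. Set $M:=1/(1-b)$, $B:=b/(1-b)^2$, $N:=S-\Sigma$, and $\bar r:=\tau\log d$.

### A.1 Deterministic Bounds Along the Path

**Lemma 7.** *We have $|\Sigma_{ij}|\le b$ for $i\ne j$, $1\le\Theta_{jj}\le1/(1-b^2)$, and $|\Theta|_1,|\Sigma|_1\le M$. If $G\succeq0$ and $g:=\max_jG_{jj}$, then*
$$(\Theta G)_{jj}\ge\Theta_{jj}(G_{jj}-bg).\tag{S1}$$
*The right side is at least $-Mg$ for every $j$, and at least $g/M$ for a maximizing $j$.*

*Proof.* The off-diagonal entries of $\Theta\Sigma=I$ give $|\Sigma_{ij}|\le b$. The diagonal entries then give $1\ge\Theta_{jj}(1-b^2)$, so $|\Theta|_1\le(1+b)/(1-b^2)=M$. Moreover, $\Theta_{jj}\ge1/\Sigma_{jj}=1$. Hence $\|\Theta x\|_\infty\ge(1-b)\|x\|_\infty$, which gives $|\Sigma|_1\le M$. Inequality (S1) follows from $|G_{ij}|\le g$. ∎

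For fixed $r$, write
$$E:=N+rZ_r,\qquad\Delta:=\hat\Theta_r-\Theta,\qquad G:=E\hat\Theta_rE\succeq0,\qquad H:=\Delta+\Theta E\Theta .$$
By (1), $\Delta=-\hat\Theta_rE\Theta=-\Theta E\hat\Theta_r$. Therefore
$$H=-\Delta E\Theta=\Theta G\Theta,\qquad(\Theta G)_{jj}=-\langle\Delta_j,E_j\rangle.\tag{S2}$$
Let $B_r:=\max_j\sum_{i\ne j}|(\hat\Theta_r)_{ij}|$, $\nu:=|N|_\infty$, and $\alpha:=r+\nu\ge|E|_\infty$.

**Lemma 8.**

1. *If $r>\nu$, then $|H|_\infty\le M^3b\alpha$ and $B_r\le B\alpha/(r-\nu)$.*
2. *Let $0<\mu\le\alpha$. Suppose that each column has at most $k$ positions with $\Theta_{ij}\ne0$ or $|N_{ij}|>r-\mu$, and that $2M^3k\alpha\le1$. Then $|\Delta|_1\le6M^4k\alpha^2/\mu$.*
3. *If $B,B_r,B_{r'}\le\bar B$, then $\ell(\hat R_r,\hat R_{r'})\le(1+2\bar B)^3(r+r')$ and $\ell(\hat R_r,R)\le(1+2\bar B)^3\alpha$.*

*Proof.* Let $g:=\max_jG_{jj}$, so that $|H|_\infty\le M^2g$.

*Part 1.* Since $E_{jj}=0$, (1) and (S2) give
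$$(\Theta G)_{jj}+(r-\nu)\sum_{i\ne j}|(\hat\Theta_r)_{ij}|\le\alpha b\,\Theta_{jj}.$$
At a maximizing $j$, (S1) yields $g\le Mb\alpha$. For any $j$, the second summand is then at most $\Theta_{jj}b(\alpha+g)\le B\alpha$.

*Part 2.* Let $J_j$ be the stated set of positions in column $j$. Outside $J_j$ we have $\Delta_{ij}E_{ij}\ge\mu|\Delta_{ij}|$. Also $|\Delta|_\infty\le M^2(\alpha+g)$. Thus
$$(\Theta G)_{jj}+\mu\sum_{i\notin J_j}|\Delta_{ij}|\le M^2k\alpha(\alpha+g).$$
At a maximizing $j$ we get $g\le M^3k\alpha(\alpha+g)$. Hence $g\le\alpha$, and then $g\le2M^3k\alpha^2$. For any $j$, the sum outside $J_j$ is therefore at most $4M^4k\alpha^2/\mu$. The sum over $J_j$ is at most $2M^2k\alpha$.

*Part 3.* Since $\hat\Theta_r^{-1}$ is a correlation matrix, $1\le(\hat\Theta_r)_{jj}\le1+\bar B$, so $|\hat\Theta_r|_1\le1+2\bar B$. The identity
$$\hat\Theta_r-\hat\Theta_{r'}=\hat\Theta_r(r'Z_{r'}-rZ_r)\hat\Theta_{r'}$$
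bounds all entries of the difference by $(1+2\bar B)^2(r+r')$. The derivative of $R(\cdot)$ at $\Omega$ is
$$\mathcal L_\Omega(Q)_{ij}=\frac{Q_{ij}}{\sqrt{\Omega_{ii}\Omega_{jj}}}-\frac{R(\Omega)_{ij}}2\Big(\frac{Q_{ii}}{\Omega_{ii}}+\frac{Q_{jj}}{\Omega_{jj}}\Big).$$
Along the segment between the two estimates, this is at most $(1+\bar B)|Q|_\infty$ in absolute value. The second claim follows in the same way from $\Delta=-\hat\Theta_rE\Theta$. ∎

### A.2 The Large Entries of the Noise

A bound holds *with overwhelming probability* if, for every $L$, it holds with probability $1-O(d^{-L})$, with constants that may depend on $L$. Such bounds survive polynomially many unions.

Let $X\in\mathbb R^{n\times d}$ be the data matrix, $\bar S:=X^\top X/n$, and $\bar N:=\bar S-\Sigma$. Bernstein's inequality and a Taylor expansion give, with overwhelming probability,
$$|\bar N|_\infty,\,|N|_\infty\le K\tau,\qquad N_{ij}=\bar N_{ij}-\tfrac12\Sigma_{ij}(\bar N_{ii}+\bar N_{jj})+O(\tau^2).\tag{S3}$$

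Now let $\kappa<2$. For $x$ near zero, define
$$t_x:=\sqrt{\log(d^2/n^{1+2x})/n},\qquad T_x:=\{(i,j):|N_{ij}|>t_x\}.$$
Then $t_x/\tau\to s_x:=\sqrt{2-\kappa-2\kappa x}$ and $\beta(t_x)\lesssim n^{-1/2+x}$. The level $t_x$ decreases in $x$, and the set $T_x$ increases.

**Lemma 9.** *There is an $\eta\in(0,1/100]$, depending only on $\kappa$ and $b_0$, such that for each fixed $x\in[-\eta,2\eta]$ the following hold with overwhelming probability.*

1. *Each column of $T_x$ has $\lesssim n^{1/2+x}$ elements.*
2. *For all $j,l$, possibly equal,*
$$\sum_{i,k:\,(i,j)\ne(k,l)}|\Sigma_{ik}|\,\mathbb 1\{(i,j),(k,l)\in T_\eta\}\le n^{1/2-\eta}.$$
3. *For all $j$ and $r\in[t_\eta,1]$, $\|\operatorname{soft}(N_j,r)\|_2^2=\beta(r)+o(\tau)$.*
4. *For all $r\in[t_\eta,1]$, $\|\operatorname{soft}(N,r)\|\le n^{-1/5}$.*

For independent variables, bounds of the type in part 4 go back to Deshpande and Montanari (2016).

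*Proof.* The quantities in parts 3 and 4 are $O(d)$-Lipschitz in $r$. By a union bound over a net of mesh $1/(dn)$, it suffices to treat a fixed $r$.

*Coupling.* Fix a set $Q$ of two indices. Call $i$ *regular* if $|\Sigma_{ij}|\le n^{-1/4}$ for both $j\in Q$. At most $2Mn^{1/4}$ indices are irregular.

Write $X_i=X_Qc_i+\tilde X_i$ with $c_i:=\Sigma_{QQ}^{-1}\Sigma_{Qi}$, so that $\tilde X$ is independent of $X_Q$. Take an independent copy $X'_Q$ of $X_Q$ and set $X_i':=X_Q'c_i+\tilde X_i$. Then $X'$ has the law of $X$ and is independent of $X_Q$. Given $X_Q$, the variables
$$\omega_{ij}:=\langle X_i',X_j\rangle/\|X_j\|_2\qquad(i\le d,\ j\in Q)$$
are centered Gaussian with $\operatorname{Cov}(\omega_{ij},\omega_{kl})=\Sigma_{ik}S_{jl}$.

For regular $i$, we have $\|c_i\|_2\le Kn^{-1/4}$ and $c_i^\top\Sigma_{Qj}=\Sigma_{ij}$. Hence, with overwhelming probability,
$$\frac{\langle X_i,X_j\rangle}{\sqrt n\,\|X_j\|_2}=\Sigma_{ij}+\frac{\omega_{ij}}{\sqrt n}+O(n^{-1/4}\tau).$$
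Dividing by $\|X_i\|_2/\sqrt n=1+O(\tau)$ gives
$$|\sqrt nN_{ij}-\omega_{ij}|\le n^{-1/5}\quad\text{for regular } i \text{ and } j\in Q.\tag{S4}$$
The conditional covariance of $\omega$ has norm at most $2M$. By Gaussian concentration, any nonnegative $K$-Lipschitz function $f$ satisfies, with overwhelming probability,
$$f(\omega)=\big(\mathbb E[f(\omega)^2\mid X_Q]\big)^{1/2}+O(\sqrt{\log d}).\tag{S5}$$

*Part 1.* Let $\psi_x(y):=(|y|-\sqrt nt_x+2)_+$. By (S4), $\psi_x(\omega_{ij})\ge1$ for regular $i$ with $(i,j)\in T_x$. Moreover, $\mathbb E\sum_i\psi_x(\omega_{ij})^2\lesssim n^{1/2+x}$. Apply (S5) to the square root of this sum and add the irregular indices.

*Part 2.* Choose $Q\supseteq\{j,l\}$ and put
$$f(\omega)^2:=\sum_{i,k:\,(i,j)\ne(k,l)}|\Sigma_{ik}|\,\psi_\eta\Big(\frac{|\omega_{ij}|+|\omega_{kl}|}2\Big)^2 .$$
The function $f$ is $\sqrt M$-Lipschitz, and the sum in part 2 is at most $f(\omega)^2+Kn^{1/4}$.

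In every term, $i\ne k$ or $j\ne l$. The two variables therefore have correlation at most $b+K\tau$ in absolute value. So both $(\omega_{ij}\pm\omega_{kl})/2$ have variance at most $v_0:=(3+b_0)/4<1$, and
$$\mathbb E[f^2\mid X_Q]\le d^{\,1-s_\eta^2/(2v_0)+o(1)}.$$
At $\eta=0$, the exponent is strictly below $\kappa/2$. For small $\eta$, the bound is thus at most $n^{1/2-2\eta}$. Fix such an $\eta\le1/100$ with $\kappa(1+4\eta)<2$ and apply (S5).

*Part 3.* Compare the vectors $\sqrt n\operatorname{soft}(N_j,r)$ and $\operatorname{soft}(\omega_{\cdot j},\sqrt nr)$. At irregular indices they differ by $O(\sqrt{\log d})$. At regular indices they differ by at most $n^{-1/5}$, and only where $\psi_\eta(\omega_{ij})\ge1$. Their distance is therefore $\lesssim n^{1/8}$.

By (S5), the second vector has norm $\sqrt{n\beta(r)}+O(\sqrt{\log d})$. Since $n\beta(r)\lesssim n^{1/2+\eta}$, the error in part 3 is $\lesssim n^{-5/8+\eta/2}$, which is $o(\tau)$.

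*Part 4.* We use Theorem 3.2 and Section 2.12.2 of Huang and Tropp (2021). If $X$ is a Gaussian vector with covariance at most $MI$ and $f(X)$ is a symmetric matrix, then for integers $m\ge2$,
$$\mathbb E\operatorname{tr}(f-\mathbb Ef)^{2m}\le\big(M(2m-1)\big)^m\,\mathbb E\operatorname{tr}\Gamma^m,\qquad\Gamma:=\sum_a(\partial_af)^2 .$$
We apply this to $f:=\operatorname{soft}(\bar N,r)$ with its diagonal set to zero. This is justified by smoothing the soft threshold and dominated convergence.

Put $\bar T_{ij}:=\mathbb 1\{i\neq j,\ |\bar N_{ij}|>r\}$. Then $\partial f/\partial X_{ti}=(e_iy^\top+ye_i^\top)/n$ with $y_j=\bar T_{ij}X_{tj}$. Since $y_i=0$, summing the squares gives
$$n\Gamma=\operatorname{diag}\Big(\sum_j\bar T_{ij}\bar S_{jj}\Big)+\bar T^2\circ\bar S,$$
where $\circ$ is the entrywise product.

By (S3), $\bar T$ is supported in $T_{2\eta}\cup\{|\Sigma_{ij}|>n^{-1/4}\}$. Its columns thus have at most $k\lesssim n^{1/2+2\eta}$ ones. So, with overwhelming probability,
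$$\|\Gamma\|\le(2k+Mk+K\tau k^2)/n\le n^{-1/2+5\eta}.$$
The exceptional event is negligible in every fixed moment, because always $\|\Gamma\|\le2d^2\max_j\bar S_{jj}$. Markov's inequality now gives
$$\mathbb P\big(\|f-\mathbb Ef\|>n^{-1/5}/2\big)\le K_m\,d\,n^{-m/20}\quad\text{for every fixed } m .$$

Next, $\bar N_{ij}-\Sigma_{ij}\bar N_{jj}=\langle X_i-\Sigma_{ij}X_j,X_j\rangle/n$ has a symmetric law. The soft threshold is odd and 1-Lipschitz, so $|\mathbb Ef_{ij}|\le|\Sigma_{ij}|\sqrt{2/n}$ and $\|\mathbb Ef\|\le M\sqrt{2/n}$. Finally, (S3) and part 1 give $|f-\operatorname{soft}(N,r)|_1\lesssim n^{-1/2+2\eta}$. ∎

### A.3 Proof of Theorem 3

We must show that $|H-\beta(r)I|_\infty=o(\tau)$. Choose $\zeta\in(0,\eta)$ so small that, with $\epsilon:=\zeta/8$,
$$(1-b_0)^{-2}(s_{-\zeta}-s_\epsilon)<s_{2\epsilon}-s_\eta.\tag{S6}$$
This is possible because, as $\zeta\to0$, the left side tends to zero and the right side tends to $s_0-s_\eta>0$. We work on the event of (S3) and Lemma 9, for the finitely many $x$ used below. The argument is then deterministic.

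**Step 1: the upper range.** Let $t_{-4\epsilon}\le r\le\bar r$. Lemma 8(2), with $\mu=t_{-4\epsilon}-t_{-3\epsilon}\asymp\tau$ and $k\lesssim n^{1/2-3\epsilon}$, gives
$$|\Delta|_1\lesssim n^{-3\epsilon}.\tag{S7}$$
Hence $|H|_\infty\le M|\Delta|_1|E|_\infty=o(\tau)$. Also $\beta(r)=o(\tau)$, so the claim holds in this range.

**Step 2: an approximate solution.** From now on, $t_\epsilon\le r\le t_{-4\epsilon}$. Put
$$A:=-\operatorname{soft}(N,r),\qquad F:=\Sigma A\Sigma-A,\qquad U:=\Delta-A,\qquad V:=E+\Sigma A\Sigma.$$
By Lemma 9(1), $|A|_1\lesssim n^{\epsilon}$, and both $|A|_2$ and $\xi:=|\Sigma A|_2$ are $\lesssim n^{-1/4+\epsilon/2}$. By (S2),
$$U=H-\Theta V\Theta,\qquad H=\Delta(\Sigma A-V\Theta).\tag{S8}$$

Split $A=A'+A''$, where $A''$ is the restriction of $A$ to $T_{-\zeta}$, and split $F=F'+F''$ accordingly. Then $|F''|_2\le K|A''|_2\lesssim n^{-1/4-\zeta/2}$.

We have $F'_{ij}=\sum_{(k,l)\ne(i,j)}\Sigma_{ik}A'_{kl}\Sigma_{lj}$ and $|A'|_\infty\le t_{-\zeta}-t_\epsilon$. So (S6) gives $|F'|_\infty\le t_{2\epsilon}-t_\eta$, and Lemma 9(2) gives
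$$\sum_{i:\,(i,j)\in T_\eta}(F'_{ij})^2\le K\tau^2\sum_l|\Sigma_{lj}|\,n^{1/2-\eta}\lesssim n^{-1/2-\eta}.$$
For a large constant $K$, define
$$P_{ij}:=|F''_{ij}|+|F'_{ij}|\,\mathbb 1\{(i,j)\in T_\eta\}+K\tau\,\mathbb 1\{\Theta_{ij}\ne0\}.$$
The preceding bounds and the degree assumption show that $p:=|P|_2\lesssim n^{-1/4-\zeta/2}$.

With $\mu:=t_\epsilon-t_{2\epsilon}\asymp\tau$, we claim that
$$U_{ij}V_{ij}\ge|U_{ij}|\big(\mu\,\mathbb 1\{(i,j)\notin T_{2\epsilon}\}-P_{ij}\big)\quad\text{for all }i,j.\tag{S9}$$
There are three cases.

- If $\Theta_{ij}\ne0$, the claim follows from $|V|_\infty=O(\tau)$.
- Let $\Theta_{ij}=0$ and $(i,j)\in T_{2\epsilon}$. Then $V_{ij}=r((Z_r)_{ij}-z)+F_{ij}$, where $z:=-(N_{ij}+A_{ij})/r\in\partial|A_{ij}|$ and $(Z_r)_{ij}\in\partial|\Delta_{ij}|$. Monotonicity of the subdifferential gives $U_{ij}V_{ij}\ge-|U_{ij}||F_{ij}|$.
- Let $\Theta_{ij}=0$ and $(i,j)\notin T_{2\epsilon}$. Then $A_{ij}=0$, so $U_{ij}V_{ij}\ge|U_{ij}|(r-|N_{ij}|-|F_{ij}|)$. Inside $T_\eta$, use $|N_{ij}|\le t_{2\epsilon}$. Outside $T_\eta$, use $|N_{ij}|+|F'_{ij}|\le t_{2\epsilon}$.

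**Step 3: a self-improving bound.** We show that
$$|U|_1\le n^{-2\epsilon}\quad\Longrightarrow\quad|U|_1\lesssim n^{-3\epsilon}\ \text{ and }\ |U|_2+|V|_2\lesssim n^{-1/4-\zeta/2}.\tag{S10}$$
Let $U^{\rm in}$ be the restriction of $U$ to $T_{2\epsilon}$, and let $U^{\rm out}:=U-U^{\rm in}$. Write $u:=|U|_2$, $v:=|V|_2$, $h:=|H|_2$, and $w:=|U^{\rm out}|_1$.

Summing (S9) over $i$ and inserting (S8) gives
$$(\Theta V\Theta V)_{jj}+\mu\|U^{\rm out}_j\|_1\le up+hv.$$
The matrix $V\Theta V$ is positive semidefinite, and its largest diagonal entry lies in $[v^2/M,Mv^2]$. Lemma 7 and (S8) therefore yield
$$v^2\le M^2(up+hv),\qquad\mu w\le up+hv+M^2v^2,\qquad u\le M^2v+h.\tag{S11}$$

To bound $h$, write
$$H=(A+U^{\rm out})\Sigma A+U^{\rm in}\Sigma A-\Delta V\Theta .$$
By Lemma 9(4), the first term has $|\cdot|_2$-norm at most $\theta:=(n^{-1/5}+w)\xi$. The last term has norm $o(v)$, because $\|\Delta\|\le n^{-1/5}+n^{-2\epsilon}$.

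For the middle term, fix $j$ and let $y:=\Sigma A_j$. For $i\ne j$, Lemma 9(2) gives $\sum_{k:(k,i)\in T_{2\epsilon}}|y_k|\lesssim n^{-\eta}$. By the Cauchy–Schwarz inequality,
$$\sum_{i\ne j}(U^{\rm in}y)_i^2\lesssim n^{-\eta}\sum_{i,k}U_{ik}^2|y_k|\le n^{-\eta}u^2\|y\|_1\lesssim n^{\epsilon-\eta}u^2.$$
Also $(U^{\rm in}y)_j^2\le u^2\xi^2$. Altogether, $h\le\theta+o(u+v)$.

Inserting this into (S11) gives $u\le K(v+\theta)$ and $v^2\le K(vp+\theta p+\theta v)$. Hence $u+v+h\le K(p+\theta)$, and
$$w\le K(p+\theta)^2/\mu\lesssim n^{-\zeta}+n^{\epsilon}w^2 .$$
Since $w\le n^{-2\epsilon}$, the last term can be absorbed, so $w\lesssim n^{-\zeta}$. It follows that $u+v\lesssim n^{-1/4-\zeta/2}$. By Lemma 9(1),
$$|U|_1\lesssim w+n^{1/4+\epsilon}u\lesssim n^{-3\epsilon}.$$
This proves (S10).

**Step 4: conclusion.** The map $r\mapsto|U|_1$ is continuous. At $r=t_{-4\epsilon}$ it is $\lesssim n^{-3\epsilon}$, by (S7) and Lemma 9(1). By (S10), it never equals $n^{-2\epsilon}$ when $d$ is large. The conclusions of (S10) thus hold on all of $[t_\epsilon,t_{-4\epsilon}]$.

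Now (S8) gives
$$|H-A\Sigma A|_\infty\le u\xi+M(|A|_2+u)v\lesssim n^{-1/2-(\zeta-\epsilon)/2},$$
which is $o(\tau)$. Finally, by parts 2 and 3 of Lemma 9,
$$(A\Sigma A)_{jl}=\mathbb 1\{j=l\}\|A_j\|_2^2+O(\tau^2n^{1/2-\eta})=\mathbb 1\{j=l\}\beta(r)+o(\tau).\qquad∎$$

### A.4 Remaining Proofs

All statements below hold with probability tending to one.

**Proof of Theorem 4, part 1.** By (S7) and Lemma 8(1), $B_r\le B+o(1)$ for all $r\ge t_{-4\epsilon}$. Lemma 8(3) gives
$$\ell(\hat R_r,\hat R_{r'})\le(C_0+o(1))(r+r')\qquad(r,r'\ge t_{-4\epsilon}).\tag{S12}$$

For $t_\epsilon\le r\le\bar r$, Theorem 3 gives $|\Delta|_\infty^2=o(\tau)$. Put $\mathcal L:=\mathcal L_\Theta$ and $Y:=R-\mathcal L(\Theta N\Theta)$. A Taylor expansion yields, off the diagonal,
$$\hat R_r=Y-r\mathcal L(\Theta Z_r\Theta)+\beta(r)\mathcal L(I)+o(\tau).\tag{S13}$$
Here $\ell(\mathcal L(\Theta Z_r\Theta),0)\le(1+B)M^2\le C_0+o(1)$ and $(1-b^2)\rho\le\ell(\mathcal L(I),0)\le\rho$. Hence, for $t_\epsilon\le r\le r'\le\bar r$,
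$$\begin{aligned}\ell(\hat R_r,\hat R_{r'})&\le\rho\beta(r)+(C_0+o(1))(r+r'),\\ \ell(\hat R_r,\hat R_{r'})&\ge(1-b^2)\rho\big(\beta(r)-\beta(r')\big)-(C_0+o(1))(r+r').\end{aligned}\tag{S14}$$

The function $\chi(r):=\rho\beta(r)/r$ is continuous and decreasing. As $a:=\sqrt nr\to\infty$, the Gaussian tail gives
$$\chi(r)=(1+o(1))\frac{4\rho d}{\sqrt{2\pi n}}\,\frac{e^{-a^2/2}}{a^4}.$$
For fixed $y>0$, the solution $r(y)$ of $\chi(r)=y$ therefore satisfies
$$n\,r(y)^2=\log\frac{8\rho^2d^2}{\pi y^2n}-4\log\log\frac{d^2}n+o(1).\tag{S15}$$
In particular, $r(y)\in(t_\epsilon,t_{-4\epsilon})$. Rounding to the grid changes (S15) by $o(1)$.

*Upper bound on $\hat r$.* Let $y_-:=C-C_0$ and $r(y_-)\le r\le r'$. The pair passes by (S14) if $r'\le\bar r$, and by (S12) if $r\ge t_{-4\epsilon}$. Otherwise, the triangle inequality through $t_{-4\epsilon}$ bounds the distance by $O(\tau)+(C_0+o(1))r'<Cr'$. Thus $\hat r\le r(y_-)+1/n$.

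*Lower bound on $\hat r$.* Fix $y_+>2(C+C_0)/(1-b_0^2)$. Let $r$ and $r'$ be the grid points nearest to $r(y_+)$ and $r(y_+)(1+1/\sqrt{\log d})$. Then $r'/r\to1$ and $\beta(r')/\beta(r)\to0$. By (S14), this pair fails, so $\hat r>r$. With (S15), this proves the formula up to $O(1)$.

*The constant for $b_0=0$.* Now $\mathcal L(\Theta Z_r\Theta)=Z_r+o(1)$ and $\mathcal L(I)=-R+o(\rho)$ off the diagonal. Since $(Z_r)_{ij}\in\partial|(\hat R_r)_{ij}|$, (S13) becomes
$$\hat R_r=\operatorname{soft}\big(Y-\beta(r)R,\,r\big)+o(r)\qquad\text{for } r\le\bar r\text{ with }\chi(r)=O(1).$$
Hence $\ell(\hat R_r,\hat R_{r'})\le\chi(r)r+(r'-r)+o(r')$. The tolerance is $2Cr+C(r'-r)$ with $C>1$, so the upper bound holds for every $y_-<2C$.

For the pair used in the lower bound, the two values at the strongest edge differ by $(y_++o(1))r$, because $\rho\gg r'$. So the lower bound holds for every $y_+>2C$. Setting $y=2C$ in (S15) gives the constant. ∎

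**Proof of Theorem 4, part 2.** For $r\le\bar r$, Lemma 8(2) with $k=d$ and $\mu=\alpha$ gives $|\Delta|_1\le Kd\bar r=o(1)$. For $r\ge\bar r$, use Lemma 8(1). Thus $B_r\le B+o(1)$ for all $r>0$, and every pair passes by Lemma 8(3). ∎

**Proof of Theorem 4, part 3, and Corollary 6.** Here $|\Theta-I|_1\to0$. For $r\ge\bar r$, Lemma 8(1) gives $\Delta=-rZ_r+o(r)$ entrywise. Hence, off the diagonal,
$$\hat R_r=\operatorname{soft}(R,r)+o(r+\rho).\tag{S16}$$
Note that $\rho\gg\bar r\gg1/n$. For any fixed $\delta>0$ and $\delta\rho\le r\le r'$, it follows that
$$\frac{\ell(\hat R_r,\hat R_{r'})}{r+r'}=\frac{\min(r',\rho)-\min(r,\rho)}{r+r'}+o(1).$$
The maximum of the main term over $r'$ is $(\rho-r)_+/(\rho+r)$. This decreases in $r$ and crosses $C$ at $r=\rho(1-C)/(1+C)$, which proves part 3. Inserting $\hat r$ into (S16) proves Corollary 6. ∎

**Proof of Corollary 5.** If $\kappa<2$, then (S13) holds at $\hat r$, and $\rho\beta(\hat r)=O(\tau)$. If $\kappa>2$, then $|H|_\infty\le M|\Delta|_1|E|_\infty=o(\tau)$ at $\hat r$, so (S13) holds without the term containing $\beta$. In both cases $\hat r/\tau\to\sqrt{(2-\kappa)_+}$ and $\ell(\hat R_{\hat r},R)=O(\tau)$. This proves part 1.

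Let $(i,j)$ be a non-edge. Then $\mathcal L(I)_{ij}=0$, and by Lemma 7,
$$\big|\mathcal L(\Theta Z_r\Theta)_{ij}-(Z_r)_{ij}\big|\le\frac{(1+b)^2}{1-b^2}-1\le q+o(1).$$
So (S13) gives
$$(\hat R_{\hat r})_{ij}=\operatorname{soft}(Y_{ij}+\vartheta_{ij},\hat r),\qquad|\vartheta_{ij}|\le q\hat r+o(\tau).\tag{S17}$$
The pair is selected exactly when $|Y_{ij}+\vartheta_{ij}|>(1+\lambda C)\hat r$.

It remains to count the large $|Y_{ij}|$. With $\Lambda:=\operatorname{diag}(\bar N)$, (S3) gives
$$\Theta N\Theta=\Theta\bar S\Theta-\Theta-\tfrac12(\Theta\Lambda+\Lambda\Theta)+O(\tau^2).$$
The two middle terms vanish at non-edges. There, $Y_{ij}=-\tilde S_{ij}+O(\tau^2)$, where $\tilde S$ is the sample correlation matrix of $X\Theta$, whose rows have law $\mathcal N_d(0,\Theta)$.

At a non-edge, $\tilde S_{ij}$ has density proportional to $(1-t^2)^{(n-3)/2}$. Thus $\mathbb P(|\tilde S_{ij}|>x\tau)=d^{-x^2/2+o(1)}$ for fixed $x\ge0$. Markov's inequality and (S17) prove part 2.

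For part 3, take an independent set of the graph with $d^{1-o(1)}$ vertices. The corresponding columns of $X\Theta$ are independent, so their sample correlations are pairwise independent by rotation invariance. For $x<2$, Chebyshev's inequality shows that $d^{2-x^2/2+o(1)}$ of them exceed $x\tau$ in absolute value. Take $x$ slightly above $\sqrt{2\gamma_+}$ and apply (S17).

Finally, the same tail bound gives $|Y_{ij}|\le(2+o(1))\tau$ at all non-edges. Since $C>q$, (S17) also justifies the repaired threshold in Section 3. ∎
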